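\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{CTL persistence below the invasion threshold in an HIV model\\
with maturation delay and high infectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An HIV model in which cytotoxic T lymphocytes (CTLs) need the help of healthy
CD4+ cells is studied, with an infection delay and a virion maturation delay.
Without CD4 help, it is known that such delays never allow CTLs to persist when
their reproduction number is below one. We show that this principle fails when
help is included, and we find the threshold that replaces it at high
infectivity. Let $a$ and $h$ be the death rates of infected cells and of CTLs,
and let the infection rate be large, with the limiting CTL stimulation rate
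$\gamma<h$ at the CTL-free state held fixed. If $\gamma<a$, then all solutions
whose viral load stays above a fixed fraction of its CTL-free level lose their
CTLs, for all delays. If $\gamma>a$, then, for suitable long maturation delays
and fast viral clearance, the stable CTL-free equilibrium coexists with a
positive periodic solution and with an open set of oscillating solutions that
keep their CTLs. In this case a finite course of one drug moves the infection
permanently from the first regime to the second. With $h$ and the clearance
rate suitably large, this occurs for any prescribed positive maturation delay,
and the viral load can be lowered by any prescribed factor.
\end{abstract}

% --------------------------------------

\section{Introduction}

CD4+ T cells have two roles in human immunodeficiency virus (HIV) infection.
They are the targets of the virus, and they help the cytotoxic T lymphocytes
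(CTLs) that kill infected cells. An infection that depletes them may therefore
leave the host with no CTL response. A central question is whether this loss is
final, or whether a temporary treatment can restore a response that then
maintains itself \cite{CP,KBKW,WN}.

Culshaw, Ruan and Spiteri \cite{CRS} described CD4 help by a CTL proliferation
term proportional to both healthy and infected cells. An infection delay was
added in \cite{RST}. Allali, Harroudi and Torres \cite{AHT} included the free
virus and two drugs, and asked whether the equilibrium with CTLs is stable for
every intracellular delay; see also \cite{VT}. Their delay stands for the time
between viral entry and virion production. This time is often divided into a
part before the cell counts as infected and a part needed for virions to be
produced and to mature \cite{Nakata,ZZ}. With both parts, the model of
\cite{AHT} reads
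\begin{equation}
\label{model}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta x(t)v(t),\\
\dot y(t)=\beta x(t-\tau)v(t-\tau)-ay(t)-py(t)z(t),\\
\dot v(t)=aN(1-u(t))\,y(t-\sigma)-\mu v(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases}
\end{equation}
Here $x$, $y$, $v$ and $z$ are the healthy cells, infected cells, free virus and
CTLs, with removal rates $d$, $a$, $\mu$ and $h$. The positive constants
$\lambda$, $\beta$, $p$, $N$ and $c$ measure cell supply, infection, killing,
burst size and CTL activation. The infection delay is $\tau\ge0$ and the
maturation delay is $\sigma\ge0$. The control $u(t)\in[0,1]$ is the efficacy of a
drug that inhibits viral production. The case $\sigma=0$ is the system of
\cite{AHT} with its second control.

If $cxyz$ is replaced by the bilinear term $cyz$, intracellular delays have no
qualitative effect. Nakata \cite{Nakata} proved, for distributed infection and
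production delays, that two reproduction numbers decide which equilibrium is
globally stable. In particular, CTLs disappear when their reproduction number is
below one. Results for more general models are in \cite{SWW,YZ}. Oscillations
have been obtained by adding mitosis of target cells \cite{LS} or a delay in the
immune response itself \cite{LLW}. Control after treatment has been explained by
a second stable equilibrium, created for example by immune impairment or
exhaustion \cite{CP,KBKW,WLX}.

We show that CD4 help and the maturation delay together produce lasting immune
control \emph{when no equilibrium with CTLs exists}. Put
\begin{equation}
\label{numbers}
R_0=\frac{\beta N\lambda}{d\mu},\qquad
\gamma=\frac{c\lambda\mu}{a\beta N},\qquad
R_c=\frac{\gamma}{h}\Big(1-\frac1{R_0}\Big).
\end{equation}
CTLs can invade the CTL-free infected state when $R_c>1$. We work at \emph{high
infectivity}: $\beta$ is large and $c$ is proportional to $\beta$, so that
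$\gamma$ is fixed. The invasion threshold is then $\gamma=h$. We prove that, among
solutions whose viral load stays above a fixed fraction of its CTL-free level,
persistence with $\gamma<h$ is impossible if $\gamma<a$, and does occur for
suitable $\mu$ and $\sigma$ if $\gamma>a$. For those $\mu$ and $\sigma$, a finite
treatment suffices to establish it.

The mechanism is an echo. At high infectivity $x\approx\lambda/(\beta v)$, so CTLs
are stimulated by the ratio $y/v$. This ratio compares the present number of
infected cells with the number a time $\sigma$ earlier, in the manner of the
fold-change detectors of systems biology \cite{Shoval,Sontag}. A pulse of CTLs
kills most infected cells. A time $\sigma$ later the free virus collapses and the
helper cells surge. By then the infected cells have recovered, and a new pulse is
fired. The largest possible gain of this loop is $\gamma/a$.

Section~\ref{sec2} treats the equilibria and the loss of the CTL response.
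Persistence is proved in Section~\ref{sec3}, and the treatment is constructed in
Section~\ref{sec4}. Section~\ref{sec5} discusses the limits of the results.

% --------------------------------------

\section{Analysis of the model with two delays}
\label{sec2}

Initial functions are positive and continuous on $[-\max\{\tau,\sigma\},0]$, with
the sup-norm. Solutions are unique \cite{HVL} and remain positive. They exist for
all $t\ge0$, because $x$ is bounded, $(y,v)$ then grows at most exponentially,
and the last equation is linear in $z$. Until Section~\ref{sec4} we take
$u\equiv0$.

\subsection{The endemic equilibria}

For $R_0>1$ there is a CTL-free equilibrium $E_1=(x_1,y_1,v_1,0)$, where
$$
x_1=\frac{\mu}{\beta N},\qquad y_1=\frac\lambda a\Big(1-\frac1{R_0}\Big),\qquad
v_1=\frac{aNy_1}{\mu}.
$$
Thus $R_c=cx_1y_1/h$. An equilibrium $E_2=(x_2,y_2,v_2,z_2)$ with $z_2>0$ must have
$x_2=(\lambda/d)(1-h/\gamma)$ and $pz_2=a(x_2/x_1-1)$. It exists exactly when
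$R_c>1$.

\begin{theorem}
\label{thm:local}
\begin{enumerate}
\item If $R_c<1<R_0$, then $E_1$ is locally asymptotically stable for all
$\tau,\sigma\ge0$.
\item Let $\lambda,d,a,p,N,\mu,\tau,\sigma$ be given, with $\mu>a$ and $\sigma>0$.
Then there are $\beta,c,h$ for which $E_2$ exists and is unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
The characteristic roots at $E_1$ are $h(R_c-1)$ and the solutions of
$$
(s+a)(s+\mu)(s+dR_0)=a\mu(s+d)e^{-s(\tau+\sigma)}.
$$
For $\operatorname{Re}s\ge0$ the left side has the larger modulus. This proves the
first claim.

At $E_2$, put $q=\beta v_2$ and $A=a+pz_2$. The nonzero characteristic roots in the
right half-plane are the solutions of
$$
s+A+\frac{(A-a)h}{s}\Big(1-\frac{q\mu e^{-s\sigma}}{(s+d+q)(s+\mu)}\Big)
-\frac{A\mu(s+d)e^{-s(\tau+\sigma)}}{(s+d+q)(s+\mu)}=0.
$$
Any $q,h>0$ and $A>a$ can be realized: take $x_2=\lambda/(d+q)$, $y_2=qx_2/A$,
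$\beta=A\mu/(aNx_2)$ and $c=h/(x_2y_2)$. Fix $A\in(a,\mu)$, and let
$\Omega=(2n+1)\pi/\sigma$, $q=(A-a)h=\Omega^2$ and $s=i\Omega+\zeta$. As
$n\to\infty$, the left side tends to $2\zeta+A-\mu e^{-\zeta\sigma}$, locally
uniformly in $\zeta$. This function has a positive zero, and Hurwitz's theorem
gives the second claim.
\end{proof}

\subsection{The rescaled problem}

We measure time in units of $1/h$ and set
$$
x=\frac{\mu h}{a\beta N}X,\qquad y=\frac\lambda hY,\qquad
v=\frac{aN\lambda}{\mu h}V,\qquad z=\frac hpZ,\qquad I=XV,
$$
$$
\alpha=\frac ah,\quad \rho=\frac\gamma h,\quad \kappa=1-\rho,\quad
\nu=\frac\mu h,\quad L=h\sigma,\quad
\varepsilon=\frac{h^2}{adR_0},\quad \eta=\frac dh\,\varepsilon .
$$
With $P(t)=(1-u(t))Y(t-L)$, system \eqref{model} becomes
\begin{equation}
\label{scaled}
\begin{aligned}
\varepsilon X'&=1-\eta X-I, &\qquad Y'&=I(t-h\tau)-(\alpha+Z)Y,\\
V'&=\nu(P-V), & Z'&=Z(\rho XY-1).
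\end{aligned}
\end{equation}
The first equation is equivalent to
\begin{equation}
\label{eqI}
\varepsilon I'=V(1-I)-\eta I+\varepsilon I\,V'/V .
\end{equation}
Only $\varepsilon$ and $\eta$ depend on $\beta$ when $\gamma$ is fixed, and both
tend to zero as $\beta\to\infty$. We also note that
\begin{equation}
\label{back}
\frac{x}{x_1}=\frac X\alpha,\qquad \frac v{v_1}=\frac{\alpha V}{1-1/R_0}.
\end{equation}

\subsection{Loss of the CTL response}

\begin{theorem}
\label{thm:loss}
Fix $\lambda,d,a,p,N,\mu,h$, a value $\gamma<h$, and $m\in(0,1)$. There is
$\beta_1$, independent of the delays, such that the following holds for
$\beta\ge\beta_1$. If $\gamma<a$ or $\sigma=0$, then every solution of
\eqref{model} with $\liminf_{t\to\infty}v(t)\ge mv_1$ converges to $E_1$.
\end{theorem}

\begin{proof}
The constants in $O(\cdot)$ depend only on the fixed quantities. Let
$M=1/\liminf V$. Then $M=O(1)$ by \eqref{back}, and $\limsup X\le M$ by
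\eqref{scaled}. The function $U=Y+\varepsilon X(t-h\tau)$ satisfies
\begin{equation}
\label{eqU}
U'\le1-(\alpha+Z)Y ,
\end{equation}
and $U=Y+O(\varepsilon)$ for large $t$. Hence
$\limsup V\le\limsup Y\le1/\alpha+O(\varepsilon)$. It follows that $V'/V=O(1)$
for large $t$, and then \eqref{eqI} gives $I=1+O(\varepsilon)$ for large $t$.

We first show that $Z$ decays exponentially. If $\sigma=0$, then
$Y/V=1+V'/(\nu V)$, so
$$
(\ln Z)'=-\kappa+\frac\rho\nu(\ln V)'+O(\varepsilon).
$$
Since $\ln V$ is bounded, the claim follows for small $\varepsilon$.

Now let $\gamma<a$, so that $r=\rho/\min\{\alpha,1\}<1$. Put $M_1=M+\varepsilon$ and
$$
H=Z+\rho\max\{M_1U-1,0\}.
$$
For large $t$ we have $X\le M_1$. Almost everywhere on the set $M_1U\le1$, this
gives $H'\le-\kappa H$. Where $M_1U>1$, it gives, with \eqref{eqU},
$$
H'\le\rho M_1(1-\alpha Y)-Z\le\rho(M-\alpha)+O(\varepsilon)-\min\{\alpha,1\}H .
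$$
Therefore $Z^\infty=\limsup Z$ satisfies
$Z^\infty\le\max\{0,\,r(M-\alpha)+O(\varepsilon)\}$. On the other hand,
$$
\liminf V\ge\liminf Y\ge\frac{1-O(\varepsilon)}{\alpha+Z^\infty},
$$
so $M\le\alpha+Z^\infty+O(\varepsilon)$. Since $r<1$, we obtain
$Z^\infty=O(\varepsilon)$ and $M\le\alpha+O(\varepsilon)$. Thus
$\limsup\rho XY\le\rho+O(\varepsilon)<1$, and again $Z$ decays exponentially.

To conclude we use the functional of \cite{Nakata} without its CTL term, in the
original time. Let $G(s)=s-1-\ln s$, let a tilde denote division by the value at
$E_1$, and put
$$
\mathcal L=\frac{G(\tilde x)}{\beta v_1}+\frac{G(\tilde y)}a+\frac{G(\tilde v)}\mu
+\int_{t-\tau}^tG(\tilde x\tilde v)\,ds+\int_{t-\sigma}^tG(\tilde y)\,ds\ge0 .
$$
Then
$$
\dot{\mathcal L}=-\frac{d(\tilde x-1)^2}{\beta v_1\tilde x}-G\Big(\frac1{\tilde x}\Big)
-G\Big(\frac{(\tilde x\tilde v)(t-\tau)}{\tilde y}\Big)
-G\Big(\frac{\tilde y(t-\sigma)}{\tilde v}\Big)+\frac pa z(1-\tilde y).
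$$
The last term is integrable, hence so are the others. They are uniformly
continuous, because the solution is bounded and $x,y,v$ are bounded away from
zero. By Barbalat's lemma, $\tilde x\to1$, $\tilde y(t-\sigma)/\tilde v\to1$ and
$\dot x\to0$. The first equation of \eqref{model} gives $v\to v_1$, and then
$y\to y_1$.
\end{proof}

% --------------------------------------

\section{Persistence below the invasion threshold}
\label{sec3}

For $\gamma<h$, define
$$
D=\sigma-\frac{\ln(\mu\sigma)}{h-\gamma}.
$$
Roughly speaking, $D$ is the time that infected cells have to recover between two
pulses. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $0<\alpha_0<\rho<1$. There is $\Lambda_0=\Lambda_0(\rho,\alpha_0)>0$ with the
following property. Let $\lambda,d,a,p,N,\mu,h,\sigma$ be positive, let
$\gamma=\rho h$, and assume that
\begin{equation}
\label{hyp}
a\le\alpha_0h,\qquad ah\sigma^2\ge1,\qquad \mu\ge h^3\sigma^2,\qquad hD\ge\Lambda_0 .
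\end{equation}
Then there are $\beta_0,m>0$ such that, for all $\beta\ge\beta_0$ and all
$\tau\ge0$:
\begin{enumerate}
\item $E_1$ is locally asymptotically stable and $E_2$ does not exist;
\item there is a nonempty open set of initial functions whose solutions are
bounded and satisfy, as $t\to\infty$,
\begin{equation}
\label{concl}
\begin{gathered}
m\le\liminf z\le\frac hp<\frac\mu p\le\limsup z,\\
mv_1\le\liminf v\le\limsup v\le2aD\,v_1,\qquad \liminf x\ge\frac{x_1}{2aD};
\end{gathered}
\end{equation}
\item there is a positive periodic solution satisfying \eqref{concl}, with a
period between $\sigma$ and $\sigma+6\mu^{-1}\ln(\mu/h)$.
\end{enumerate}
\end{theorem}

We construct a trapping set for the reduced system
\begin{equation}
\label{red}
Y'=1-(\alpha+Z)Y,\qquad V'=\nu(P-V),\qquad Z'=Z(\rho Y/V-1),
\end{equation}
obtained by putting $I\equiv1$. We then transfer it to \eqref{scaled}.

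\subsection{The reference profile and the trapping set}

Put $\Lambda=hD$. The assumptions \eqref{hyp} read
$$
L^{-2}\le\alpha\le\alpha_0,\qquad \nu\ge L^2,\qquad
\Lambda=L-\kappa^{-1}\ln(\nu L)\ge\Lambda_0 .
$$
They imply $L\ge\Lambda$ and $\ln\nu\le\kappa L$. Until Section~\ref{sec:proof}, the
letter $C$ and the symbols $O(\cdot)$ and $\asymp$ involve constants that depend
only on $\rho$ and $\alpha_0$. The symbol $o(1)$ refers to $\Lambda\to\infty$,
uniformly in the other parameters and in the data. We always take $\Lambda_0$
large enough.

Let $\phi(s)=(1-e^{-\alpha s})/\alpha$. By concavity,
\begin{equation}
\label{phi}
1\le\phi(s')/\phi(s)\le s'/s\qquad(0<s\le s').
\end{equation}
Define
$$
\bar Y=\phi(\Lambda),\quad g=\rho\bar Y,\quad \omega=-\ln\Big(1-\frac1g\Big),\quad
\bar Z=\frac{\kappa\nu L}{g\omega},\quad t_*=\frac{\ln\bar Z}\kappa,\quad
\theta=\frac{\ln\nu}\nu .
$$
Since $\alpha\le\alpha_0<\rho$, we have $g\ge g_0$ for a constant
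$g_0=g_0(\rho,\alpha_0)>1$. This is where $\gamma>a$ is used. It follows that
$\omega\le C$ and $1\le g\omega\le C$. Therefore
$$
\bar Z\asymp\nu L,\qquad \bar Z\le\nu L\le\nu^{3/2},\qquad
L-t_*=\Lambda+O(1),\qquad \theta=o(\bar Z^{-1/2}).
$$

The reference profile is $Z_*(t)=\bar Ze^{-\kappa t}=e^{-\kappa(t-t_*)}$, together with
the solution of
$$
Y_*'=1-(\alpha+Z_*)Y_*,\qquad Y_*(0)=1/(\alpha+\bar Z).
$$
The function $j=Y_*'/Y_*=1/Y_*-\alpha-Z_*$ satisfies $j(0)=0$ and
$j'=\kappa Z_*-j(j+\alpha+Z_*)$. It stays in $[0,1]$, so
\begin{equation}
\label{ref}
0\le Y_*'/Y_*\le1,\qquad \alpha\le1/Y_*-Z_*\le2 .
\end{equation}

\begin{lemma}
\label{lem:rec}
Let $Y'=1-(\alpha+Z)Y$, with $0\le Y(t_*)\le2$ and
$0\le Z(t_*+s)\le2e^{-\kappa s/2}$ for $0\le s\le L-t_*$. Then, with
$C_1=8/\kappa^2$,
$$
|Y(t_*+s)/\phi(s)-1|\le C_1/s\qquad(0<s\le L-t_*).
$$
In particular, this estimate holds for $Y_*$.
\end{lemma}

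\begin{proof}
We have $Y(t_*+s)\le2e^{-\alpha s}+\phi(s)$ and $e^{-\alpha s}\le\phi(s)/s$.
Variation of constants also gives
$$
Y(t_*+s)\ge\int_0^se^{-\alpha(s-r)}\Big(1-\frac4\kappa e^{-\kappa r/2}\Big)dr
\ge\phi(s)-\frac{8}{\kappa^2}\frac{\phi(s)}s .
$$
The last step is Chebyshev's inequality for the product of an increasing and a
decreasing function.
\end{proof}

The tolerance around the profile is the increasing function
$$
b(t)=\delta\exp\Big(\frac{13}\kappa\int_0^t\chi(r)\,dr\Big),\qquad
\chi(t)=e^{-\kappa|t-t_*|/2},\qquad \delta=\frac\kappa{100}e^{-52/\kappa^2}.
$$
Thus $\delta\le b\le\kappa/100$. Let $\mathcal K$ be the set of states at time $L$,
consisting of a continuous function $Y$ on $[0,L]$ and numbers $V(L)$, $Z(L)$, such
that
\begin{itemize}
\item[(K1)] $0\le Y\le3/\alpha$ on $[0,L]$;
\item[(K2)] $|\ln(Y/Y_*)|\le b$ on $[\theta/2,L]$;
\item[(K3)] $|Y(t_*+s)/\phi(s)-1|\le2C_1/s$ for $1\le s\le L-t_*$;
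\item[(K4)] $|\ln(V(L)/\bar Y)|\le1$ and $|\ln(Z(L)/Z_*(L))|\le\sqrt\Lambda$.
\end{itemize}
This set is closed and convex. The state $(Y_*,\bar Y,Z_*(L))$ satisfies all the
inequalities strictly.

We say that a solution of \eqref{red} on $[0,L]$, with input $P$, \emph{starts a
pulse} at time $0$ if
\begin{itemize}
\item[(P1)] $Z(0)=\nu$, $\ 1\le Y(0)\le2/\alpha$ and
$\big|\ln\big(\rho Y(0)/(V(0)\bar Z)\big)\big|\le k\delta$;
\item[(P2)] $|\ln(P/Y_*)|\le b+C_2\theta$ on $[0,L]$;
\item[(P3)] $|P(t_*+s)/\phi(s)-1|\le C_2/s$ for $1\le s\le L-t_*$.
\end{itemize}
The constants $k\in[1/2,1)$ and $C_2$ depend only on $\rho$ and $\alpha_0$. They
are taken large enough for Lemma~\ref{lem:echo} and Section~\ref{sec4}.

\subsection{The echo of a pulse}

\begin{lemma}
\label{lem:echo}
Solve \eqref{red} for $t\ge L$, with $P(t)=Y(t-L)$, from a state in $\mathcal K$.
Then $Z$ first reaches $\nu$ at a time $T\in[L+\theta/2,L+5\theta]$. On $[L,T]$ one
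has $Z'\ge1$ whenever $Z\ge\nu^{1/3}$. The solution shifted by $T$ starts a pulse
at time $0$.
\end{lemma}

\begin{proof}
By (K3), (K4) and \eqref{phi},
$$
Y(L)=\bar Y(1+o(1)),\qquad Z(L)=o(1),\qquad \ln(\nu/Z(L))=\kappa L(1+o(1)).
$$
Since $Y'\le1$, we have $Y\le2\bar Y$ on $[L,L+5\theta]$. Put $W=1/V$ and
$t_0=L+\theta/2$. On $[L,t_0]$, the inequality $V'\ge-\nu V$ gives
$W\le C\sqrt\nu/\bar Y$. Hence $Z=Z(L)(1+o(1))$ there. By (K1), also
$V(t_0)\le3/\alpha\le3\nu$.

On $[t_0,L+5\theta]$, (K2) and \eqref{ref} give $M_-\le1/P\le M_+$, where
$M_\pm=\bar Ze^{\pm(\delta+o(1))}$. In the variable $S(t)=\int_{t_0}^tW\,dr$, the
equation for $W$ is linear: $dW/dS=\nu(1-PW)$. Therefore
\begin{equation}
\label{W}
M_-\big(1-e^{-\nu S/M_-}\big)\le W\le M_+\big(1-e^{-\nu S/M_+}\big)+W(t_0).
\end{equation}
Moreover,
\begin{equation}
\label{lnZ}
\ln\frac{Z(t)}{Z(t_0)}=\rho\int_{t_0}^tY\,dS+O(\theta).
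\end{equation}

Let $T$ be the first time at which $Z=\nu$, or $Y=\bar Y/2$, or $t=L+5\theta$.
Suppose that $Z(t)\ge\nu^{1/3}$ at some $t\le T$. Since $\ln\nu\le\kappa L$, the
integral term in \eqref{lnZ} is at least $\kappa L/4$. Hence
$\nu S\ge\kappa\nu L/(8g)=\omega\bar Z/8$. By \eqref{W}, $W\ge\bar Z/(Cg)$, so
$Z'/Z\ge\bar Z/C$. In particular $Z'\ge1$ at such times, and
$$
\int_L^TZ\,dt\le5\theta\nu^{1/3}+C\nu/\bar Z=O(1/L).
$$
It follows that
\begin{equation}
\label{Yconst}
Y(t)=Y(L)(1+O(1/L))\qquad(L\le t\le T),
\end{equation}
which excludes $Y(T)=\bar Y/2$. On $[L+4\theta,L+5\theta]$ we have
$V\le3\nu^{-5/2}+1/M_-\le C/\bar Z$. Thus $S(L+5\theta)\ge L\ln\nu/C$, and
\eqref{lnZ} excludes $T=L+5\theta$. So $Z(T)=\nu$.

Now \eqref{lnZ} and \eqref{Yconst} give $\nu S(T)=\omega\bar Z(1+o(1))$. Let
$$
\Phi(r)=\ln\big[g\,e^{r}\big(1-\exp(-\omega e^{-r})\big)\big].
$$
Since $gW(t_0)=o(\bar Z)$, estimate \eqref{W} yields
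$$
\Phi(-\delta)-o(1)\le\ln\frac{\rho Y(T)}{V(T)\bar Z}\le\Phi(\delta)+o(1).
$$
The definition of $\omega$ means that $\Phi(0)=0$. Also
$\Phi'(r)=1-w/(e^w-1)$, with $w=\omega e^{-r}$. As $\omega\le C$, there is
$k_0=k_0(\rho,\alpha_0)<1$ such that $0<\Phi'\le k_0$ on $[-1,1]$. This proves (P1)
with $k=(1+k_0)/2$.

The shifted input is $Y(t+T-L)$, $0\le t\le L$. When its argument is at most $L$,
(P2) follows from (K2), \eqref{ref} and $b'\le1$, and (P3) follows from (K3) and
\eqref{phi}. When the argument lies in $[L,T]$, we use \eqref{Yconst} and (K3) at
$s=L-t_*$. They show that the input equals $\phi(t-t_*)(1+O(1/\Lambda))$, which
gives (P3). By Lemma~\ref{lem:rec} it also equals $Y_*(t)(1+o(1))$, which gives
(P2) because $b\ge\delta$.
\end{proof}

\subsection{The pulse and the recovery}

\begin{lemma}
\label{lem:pulse}
If a solution of \eqref{red} starts a pulse at time $0$, then its state at time $L$
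lies in $\mathcal K$. More precisely, (K1) holds with $2/\alpha$, (K2) with
$b-\theta$, (K3) with $C_1/s$, and the two quantities in (K4) are $o(1)$ and
$O(\ln\Lambda)$.
\end{lemma}

\begin{proof}
Clearly $Y\le2/\alpha\le2L^2$. Put
$$
\xi=\ln\frac Y{Y_*},\qquad \zeta=\ln\frac Z{Z_*},\qquad \psi=\xi+\zeta,\qquad
f=\ln\frac V{Y_*}.
$$

\emph{Step 1: the interval $[0,5\theta]$.} Here $P\asymp1/\bar Z$, and
$V(0)\asymp Y(0)/\bar Z$. Hence $1/V\le C\bar Z$ and $|V'/V|\le C\nu$. We use the
identities
\begin{equation}
\label{ident}
(e^tZ)'=\frac{\rho e^t}{V}YZ,\qquad
\int_{t'}^{t''}YZ\,dt=Y(t')-Y(t'')+O(\theta).
\end{equation}
Let $\ell=1/(\nu\sqrt L)$. On $[0,\ell]$ we have $V=V(0)(1+o(1))$, so
\begin{equation}
\label{jump}
e^tZ(t)=\nu+(1+o(1))\frac\rho{V(0)}\big(Y(0)-Y(t)+O(\theta)\big)\le C\bar Z .
\end{equation}
While $t\le\ell$ and $Y\ge Y(0)/2$, we have $Z'/Z\ge\bar Z/C$. Since $Z/\nu\le CL$,
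the function $Y$ reaches $Y(0)/2$ within a time $C\ln L/\bar Z\le\ell/2$. At that
time $Z\ge\bar Z/C$ by \eqref{jump}. Such a bound persists up to $5\theta$, because
$e^tZ$ increases. Thus
$$
Y(t)\le2L^2e^{-\bar Z(t-\ell/2)/C}+C/\bar Z\qquad(\ell/2\le t\le5\theta).
$$
We have $\bar Z\ell\asymp\sqrt L$ and $\bar Z\theta\asymp L\ln\nu$. So $Y(\ell)=o(1)$,
and $Y\le C/\bar Z$ on $[\theta/4,5\theta]$. By \eqref{jump} at $t=\ell$, and
\eqref{ident} afterwards,
$$
Z=(1+o(1))\,\rho Y(0)/V(0)\quad\text{on }[\ell,5\theta].
$$
On $[\theta/4,5\theta]$, both $Z'/Z$ and $Q=YZ$ are $O(1)$, so
$Q'=Z(1-Q)+O(1)$. Hence $Q=1+O(1/\bar Z)$ on $[\theta/2,5\theta]$. The same holds for
$Y_*Z_*$ by \eqref{ref}. With (P1), we obtain
\begin{equation}
\label{start}
|\xi|,|\zeta|\le k\delta+o(1),\qquad |\psi|\le C/\bar Z\qquad
\text{on }[\theta/2,5\theta].
\end{equation}

\emph{Step 2: the interval $[5\theta,t_*]$.} Let $B=b-\theta$, so that
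$\delta/2\le B\le\kappa/100$ and $B'\ge13\chi B/\kappa$. In the formula
$$
V(t)=V(0)e^{-\nu t}+\int_0^t\nu e^{-\nu r}P(t-r)\,dr,
$$
the first term is at most $C\nu^{-4}Y_*(t)$ for $t\ge5\theta$. By \eqref{ref},
$e^{-r}\le Y_*(t-r)/Y_*(t)\le1$. So (P2) gives
\begin{equation}
\label{f}
|f|\le B+C\theta\quad\text{on }[5\theta,L].
\end{equation}
The deviations satisfy
\begin{align}
\zeta'&=\rho(e^{\xi-f}-1),\label{zeta}\\
\xi'&=(e^{-\xi}-1)/Y_*-Z_*(e^\zeta-1)\label{xi1}\\
&=(1/Y_*-Z_*)(e^{-\xi}-1)-Z_*e^{-\xi}(e^\psi-1).\label{xi2}
\end{align}
As long as $|\xi|\le B$, we have $|\xi-f|\le3B$, and so $|\zeta'|\le4B$.

On $[5\theta,t_*]$ we have $\chi=Z_*^{-1/2}\in[\bar Z^{-1/2},1]$, and hence
$\theta=o(\chi B)$. We claim that on this interval
$$
|\xi|<B,\qquad|\zeta|<B,\qquad|\psi|<10\chi B .
$$
This holds at $5\theta$ by \eqref{start}. The three bounds are increasing.
Consider the first time at which one of them is attained.
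\begin{itemize}
\item If $\xi=\pm B$, then $\pm\psi\ge0$. By \eqref{ref} and \eqref{xi2},
$\pm\xi'\le0$.
\item If $\zeta=\pm B$, then \eqref{f} gives
$\pm(\xi-f)=\pm\psi-B\mp f\le11\chi B$. By \eqref{zeta},
$\pm\zeta'\le12\chi B<B'$.
\item If $\psi=\pm10\chi B$, then \eqref{ref} and \eqref{xi2} give
$\pm\psi'\le4B+3B-9Z_*\chi B<0$.
\end{itemize}
Each case is a contradiction, so the claim holds.

\emph{Step 3: the interval $[t_*,L]$.} Write $t=t_*+s$. As long as $|\xi|\le B$, we
have $|\zeta|\le B(1+4s)\le\kappa(1+4s)/100$. Hence
$$
Z_*|e^\zeta-1|\le B(1+4s)e^{-\kappa s+\kappa(1+4s)/100}\le5\chi B/\kappa<B'.
$$
By \eqref{xi1}, $|\xi|$ cannot reach $B$. Together with the first two steps, this
proves (K2) with $b-\theta$. It also shows that $Z\le2e^{-\kappa s/2}$ and
$Y(t_*)\le2$. Lemma~\ref{lem:rec} then gives (K3) with $C_1/s$.

For $s\ge2$, use
$V(t)=e^{-\nu}V(t-1)+\int_0^1\nu e^{-\nu r}P(t-r)\,dr$. Here
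$V(t-1)\le C\phi(s)$ by \eqref{f} and Lemma~\ref{lem:rec}, and $e^{-\nu}\le1/s$. So
(P3) and \eqref{phi} give $V(t)=\phi(s)(1+O(1/s))$. In particular
$V(L)=\bar Y(1+o(1))$. With $|\zeta'|\le4B$, it also follows that
$\zeta'=\rho(Y/V-1)=O(1/(1+s))$. Therefore $\zeta(L)=O(\ln\Lambda)$.
\end{proof}

\subsection{Return to the full model}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $\beta$ we have $R_0\ge4$ and $R_c<\rho<1$. So the first claim follows from
Section~\ref{sec2}.

Now fix $\alpha$, $\nu$ and $L$. In this proof, constants may depend on them, but
not on $\beta$, $\tau$, the data, or the number $\iota\in(0,1/4]$ chosen below. We
regard \eqref{scaled} as a system for $(I,Y,V,Z)$, using \eqref{eqI} and $X=I/V$.
Let $\mathcal K_\iota$ consist of the states in $\mathcal K$, each accompanied by a
continuous function $I$ on $[L-h\tau,L]$ with $|I-1|\le\iota$.

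Start from $\mathcal K_\iota$ and consider $t\in[L,2L+1]$. As long as
$|I-1|\le1/2$, we have
$$
Y\le3/\alpha,\qquad V(L)e^{-\nu(L+1)}\le V\le3/\alpha .
$$
Then $Z'/Z$ is bounded. Consequently $Y$, $V$ and $Z$ lie between two positive
constants and have bounded derivatives. By \eqref{eqI}, if $\beta$ is large enough
in terms of $\iota$, then $I'<0$ when $I=1+\iota$ and $I'>0$ when $I=1-\iota$. Hence
$|I-1|\le\iota$ on the whole interval.

The solution of \eqref{red} with the same data obeys the same bounds. By
Gronwall's inequality, the two solutions $(Y,V,Z)$ differ by $O(\iota)$ in
$C^1[L,2L+1]$. By Lemma~\ref{lem:echo}, the reduced solution crosses $Z=\nu$
transversally, uniformly in the data. So, for small $\iota$, the full solution first
reaches $Z=\nu$ at a time $\hat T=T+O(\iota)\in(L,L+6\theta]$, and
$Z'(\hat T)>0$.

Let $\mathcal R$ be the map that advances the state by the time $\hat T$. It is
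continuous, by transversality. Lemma~\ref{lem:pulse} provides margins in
(K2)--(K4) that are uniform in the data, and the passage to the full system changes
the quantities involved by $O(\iota)$. Condition (K1) was checked above. Choosing
$\iota$ small and then $\beta_0$ large, we obtain
$$
\mathcal R(\mathcal K_\iota)\subset\mathcal K_\iota\qquad(\beta\ge\beta_0).
$$

By iteration, every solution starting in $\mathcal K_\iota$ has $|I-1|\le\iota$, and
$Y,V,Z$ between fixed positive constants, for all $t\ge L$. This gives $m$. In every
cycle, $Z$ takes the value $\nu$ and, by (K4), a value below $1$. By (K2), the
monotonicity of $Y_*$ and $Y'\le2$, we have $Y\le\frac32\bar Y$ for all
$t\ge\theta/2$. Thus
$$
\limsup V\le\tfrac32\bar Y\le\tfrac32\Lambda,\qquad \liminf X\ge1/(2\Lambda).
$$
Since $\alpha\Lambda=aD$ and $R_0\ge4$, \eqref{back} gives \eqref{concl}. The positive
initial functions that satisfy all the inequalities of $\mathcal K_\iota$ strictly,
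after a time shift by $L$, form a nonempty open set. This proves the second claim.

Finally, for fixed $\beta$, the derivatives $Y'$ and $I'$ along these solutions are
bounded by some constant $\Gamma\ge1$. The states of $\mathcal K_\iota$ in which $Y$
and $I$ are $\Gamma$-Lipschitz form a compact convex set. It contains the reference
state with $I\equiv1$, and $\mathcal R$ maps it into itself. Schauder's theorem gives
a fixed point, that is, a solution of period $\hat T$. This proves the third claim.
\end{proof}

Theorems~\ref{thm:loss} and~\ref{thm:main} together identify the threshold.

\begin{corollary}
\label{cor:sharp}
Fix $\lambda,d,a,p,N,h$, $\tau\ge0$ and $\gamma<h$ with $\gamma\ne a$. Then
$\gamma>a$ if and only if there are $\mu,\sigma,m>0$ such that, for all large
$\beta$, system \eqref{model} has a solution with $\liminf v\ge mv_1$ and
$\limsup z>0$.
\end{corollary}

\begin{proof}
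If $\gamma<a$, apply Theorem~\ref{thm:loss}. If $\gamma>a$, take $\alpha_0=a/h$,
$\rho=\gamma/h$ and $\mu=h^3\sigma^2$. Then \eqref{hyp} holds for large $\sigma$.
\end{proof}

% --------------------------------------

\section{Control by a finite treatment}
\label{sec4}

The drug can imitate the echo of a pulse that never took place. After that, the
infection produces its own echoes.

\begin{theorem}
\label{thm:drug}
The constants $\Lambda_0$ and $\beta_0$ of Theorem~\ref{thm:main} can be chosen so
that, under its assumptions, the following also holds. Take any positive untreated
solution that converges to $E_1$. For every sufficiently late $t_0$ there are
$t_1<\infty$ and a piecewise continuous control $u$, with values in $[0,1]$ and
vanishing outside $[t_0,t_1]$, such that the treated solution satisfies
\eqref{concl}.
\end{theorem}

\begin{proof}
We use the rescaled variables and may assume that $\iota\le1/L$ and
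$1/R_0<\iota/2$. At $E_1$ we have $I=\alpha Y=\alpha V=1-1/R_0$. So, for late $t_0$,
the functions $I$, $\alpha Y$ and $\alpha V$ are within $\iota$ of $1$ on
$[t_0-L-h\tau,t_0]$, and $0<Z(t_0)\le e^{-4L}$. Choosing $u(t)\in[0,1]$ is the same
as choosing $P(t)\in[0,Y(t-L)]$. Put $V_1=\rho/(\alpha\bar Z)$.

First take $P=0$ until $V=V_1$. Then take $P=V_1$ until the time $T$ at which
$Z=\nu$. In both phases $V\ge V_1$ and $|V'/V|\le\nu$. By \eqref{eqI},
$|I-1|\le\iota$ throughout if $\beta$ is large, and so $\alpha Y\le2$.

The first phase lasts at most $2\theta$. During it,
$\int\rho IY/V\,dt\le4\bar Z/\nu\le4L$, so $Z\le1$. In the second phase, as long as
$\alpha Y\ge1/2$, the control is admissible and
$$
Z'/Z=I\,\alpha Y\,\bar Z-1\ge\bar Z/5 .
$$
Hence $\int_{t_0}^tZ\,dr\le2\theta+5\nu/\bar Z$. The equation for $Y$ then gives
$$
|\alpha Y(t)-1|\le\iota+2\int_{t_0}^tZ\,dr\le C/L,
$$
where $C$ depends only on $\rho$ and $\alpha_0$. So $\alpha Y\ge1/2$ persists, $T$ is
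finite, and $|\alpha Y-1|\le C/L$ on $[T-L,T]$.

In the third phase take
$$
P(T+t)=\min\{Y_*(t),\,Y(T+t-L)\}\qquad(0\le t\le L).
$$
Since $Y_*\le1/\alpha$, this input equals $Y_*(t)(1+O(1/L))$. So (P2) holds, and
(P3) holds by Lemma~\ref{lem:rec}. Also
$\rho Y(T)/(V(T)\bar Z)=\alpha Y(T)=1+O(1/L)$, which gives (P1).

Lemma~\ref{lem:pulse} therefore applies to the solution of \eqref{red} with these
data and this input. The comparison of Section~\ref{sec:proof} is valid on
$[T,T+L]$, with constants independent of $t_0$ and $T$. For $\iota$ small and
$\beta$ large, it shows that the state at time $t_1=T+L$ belongs to
$\mathcal K_\iota$. We set $u=0$ from then on, and \eqref{concl} follows.
\end{proof}

The maturation delay can be prescribed, the CTL reproduction number can be
arbitrarily small, and the benefit can be arbitrarily large.

\begin{corollary}
\label{cor:any}
Let $\lambda,d,a,p,N,\sigma>0$, $\tau\ge0$, $\rho\in(0,1)$ and $K>1$ be given. There
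are $h,\mu,\beta,c$ such that $R_c<\rho$, $E_1$ is locally asymptotically stable,
and every positive solution converging to $E_1$ can be changed by a finite
treatment into one with
$$
\liminf z>0,\qquad \limsup v\le v_1/K,\qquad \liminf x\ge Kx_1 .
$$
\end{corollary}

\begin{proof}
Take $\alpha_0=\rho/2$, $\gamma=\rho h$ and
$\mu=\sigma^{-1}e^{(1-\rho)(h\sigma-\Lambda_0)}$, so that $D=\Lambda_0/h$. For large
$h$, \eqref{hyp} holds and $2aD\le1/K$. Now apply Theorems~\ref{thm:main}
and~\ref{thm:drug}.
\end{proof}

% --------------------------------------

\section{Conclusion}
\label{sec5}

When CTLs need CD4 help and virions need time to mature, the CTL reproduction
number does not decide the outcome of the infection. At high infectivity, and among
solutions whose viral load stays above a fixed fraction of $v_1$, CTLs that cannot
invade are lost if $\gamma<a$. If $a<\gamma<h$, they persist through repeated pulses
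for suitable $\mu$ and $\sigma$, and a finite treatment can then start these pulses.
Both ingredients are needed. The effect is absent without CD4 help \cite{Nakata},
and Theorem~\ref{thm:loss} excludes it, in the same regime, when $\sigma=0$.

The results have limits. The constants $\Lambda_0$ and $\beta_0$ are large, and we
make no claim about clinically measured parameters. We have not shown that the
periodic solution is unique or orbitally stable. Theorem~\ref{thm:loss} says nothing
about solutions whose viral load keeps dipping below $mv_1$, nor about $\gamma=a$
when $\sigma>0$. Finally, Theorem~\ref{thm:local} answers the stability question of
\cite{AHT} in the negative only after a maturation delay is added. Their own case
$\sigma=0$ of that question is not treated here.

\end{document}
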